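# The Minimum Delay of an Energy Harvesting Transmitter Near Capacity: Battery Size and the Value of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the minimum average delay of a non-fading energy harvesting link with bounded i.i.d. data and energy arrivals and a smooth, strictly convex power function. The answer is exact up to a factor $1+o(1)$ as the mean energy surplus $\varepsilon$ tends to zero. For any fixed $\eta>0$, it covers every battery size of at least $\varepsilon^{-1/2-\eta}$, and every lookahead from online to offline, except those within a factor $\varepsilon^{\pm\eta}$ of $\varepsilon^{-1}$ or $\varepsilon^{-2}$. There is a sharp threshold at a battery size of order $\varepsilon^{-1}\log(1/\varepsilon)$. Below it, knowing the future gives no first-order gain. Above it, the online delay is $2.5425\ldots$ times the offline delay, whatever the arrival distributions and the power function. An explicit universal function describes the transition. For an unlimited battery, we also give an exact formula for the offline delay, valid at every positive surplus and for all bounded stationary ergodic arrivals.

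## I. INTRODUCTION

A transmitter that runs on harvested energy delays its data for two reasons. It smooths its rate because bursts waste energy, and it waits when its battery runs out. Building on [2], Tong, Ulukus and Chen [1] found the delay-minimal schedule for a known list of arrivals. They showed that its water level falls linearly between events, and they computed it by a recursion on Lagrange multipliers. Reference [3] extended this solution to finite batteries, and [4] treated a slotted fading model. These offline algorithms leave three design questions open: how large the delay is, how large the battery must be, and how much is lost when the future is unknown.

For random arrivals, reference [5] showed that the greedy policy minimizes delay when the rate is linear in the power, and treated concave rates numerically. Reference [6] derived policies from a fluid approximation. References [7], [8] gave scaling laws relating storage to utility or outage. Under an average power constraint and with no battery, [9] established the square-root tradeoff between excess power and online delay; see [10], [11] for related order results. Lookahead has been studied for admission control [12] and for energy harvesting throughput [13]. Reference [14] compared offline and causal smoothing of a Brownian path inside a tube. We know of no earlier sharp formula for the offline delay, or for the finite-battery delay with a strictly concave rate.

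In this paper, we answer the three questions near capacity, for bounded i.i.d. arrivals and batteries of size at least $\varepsilon^{-1/2-\eta}$ (Theorem 1). Lookahead pays off in two separate steps. Seeing beyond about $\varepsilon^{-1}$ slots lowers the cost of smoothing by a universal factor. Seeing beyond about $\varepsilon^{-2}$ slots removes the need to save energy as a precaution. Our starting point is that the falling water level of [1] turns the optimal cost into the expected maximum of a random walk below a curve (Theorem 2). Near capacity, this curve is a parabola.

Several tools are borrowed. Theorem 2 is a controlled analogue of Loynes' formula [15]. The maximum of Brownian motion minus a parabola was analyzed in [16], [17]. Merging the data and energy queues into one workload follows [18]. The Riccati equation for drift control and its logarithmic linearization are standard; see [19] for drift control in a power control setting.

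## II. SYSTEM MODEL AND PROBLEM FORMULATION

Time is slotted. In slot $t$, data $A_t\ge0$ and energy $E_t\ge0$ arrive, and the transmitter sends $s_t\ge 0$ bits using energy $c(s_t)$. We assume $c\in C^3[0,\infty)$, $c(0)=0$, $c'\ge0$, $c''>0$ and $c'(\infty)=\infty$. The example in [1] is $c(s)=e^s-1$. With battery size $b\le\infty$ and $Q_0=B_0=0$, data and energy causality read
$$Q_t=Q_{t-1}+A_t-s_t\ge0,\qquad B_t=\min\{b,\;B_{t-1}+E_t-c(s_t)\}\ge0. \tag{1}$$

A policy has *lookahead* $d$ if $s_t$ depends only on the arrivals up to slot $t+d$ and on independent randomness. Thus $d=0$ is online and $d=\infty$ is offline. As in [1], total delay is the area between the arrival and departure curves. We therefore study
$$Q^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Q_t ,$$
where the infimum is over policies with lookahead $d$. The minimum average delay per bit is $Q^*/\lambda$, where $\lambda=\mathbb EA_t>0$.

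Except where stated, the pairs $(A_t,E_t)$ are i.i.d. with a known law, and
$$\mathbb EE_t=c(\lambda)+\varepsilon .$$
The law of $A_t$ is fixed and bounded, with variance $\sigma^2>0$. Define
$$\gamma=c'(\lambda),\quad \kappa=\tfrac12c''(\lambda),\quad a_t=A_t-\lambda,\quad X_t=\gamma a_t-(E_t-\mathbb EE_t),\quad v^2=\mathbb EX_t^2 .$$
As $\varepsilon\to0$, we require that $E_t$ stays uniformly bounded and that $v$ stays bounded away from zero. The latter is automatic if $A_t$ and $E_t$ are independent. We write $u_t=s_t-\lambda$, and denote the energy wasted by a rate deviation $u$ by
$$g(u)=c(\lambda+u)-c(\lambda)-\gamma u\ge0 .$$

Let $-\Gamma_{\rm on}=-2.33810\ldots$ be the largest zero of the Airy function ${\rm Ai}$. For a two-sided standard Brownian motion $W$, let
$$\Gamma_{\rm off}=2^{1/3}\,\mathbb E\max_t\{W(t)-t^2/2\}=1.25512\ldots,$$
where the numerical value is from [17]. The three backlog scales of the problem are
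$$Q_\bullet=2\Big(\frac{\Gamma_\bullet}{3}\Big)^{3/2}\sigma^2\sqrt{\frac{\kappa}{\varepsilon}}\quad(\bullet={\rm on},{\rm off}),\qquad Q_{\rm bat}=\frac{v^2}{2\gamma\varepsilon}\,e^{-2\varepsilon b/v^2}.$$
Finally, for $x>1$, let
$$\Psi(x)=x\exp\Big(-3\int_0^\infty\frac{ds}{s^3-3s+2x}\Big). \tag{2}$$
Since $s^3-3s+2=(s-1)^2(s+2)$, the integral decreases from $\infty$ to $0$. Hence $\Psi$ has a continuous increasing inverse $\Phi$, with $\Phi(0):=1$ and $\Phi(w)\sim w$ as $w\to\infty$.

**Theorem 1** *Fix $\eta\in(0,1/4)$. Under the assumptions above, let $\varepsilon\to0$ with any battery sizes $\varepsilon^{-1/2-\eta}\le b\le\infty$. Then:*

*(a) If $d\le\varepsilon^{-1+\eta}$, and in particular online, $Q^*\sim Q_{\rm on}\,\Phi(Q_{\rm bat}/Q_{\rm on})$.*

*(b) If $\varepsilon^{-1-\eta}\le d\le\varepsilon^{-2+\eta}$, then $Q^*\sim Q_{\rm off}\,\Phi(Q_{\rm bat}/Q_{\rm off})$.*

*(c) If $d\ge\varepsilon^{-2-\eta}$, and in particular offline, $Q^*\sim Q_{\rm off}+Q_{\rm bat}$.*

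## III. FINDING THE MINIMUM AVERAGE DELAY

We first replace the battery by a fixed price for energy (Sections III-A and III-B). We then find how the price should depend on the state (Section III-C). This yields the lower bounds (Section III-D) and matching policies (Section III-E).

The constants $C,c_0>0$ do not depend on $\varepsilon$, and may change from line to line. We write $\ell=\log(1/\varepsilon)$, and $\tilde O$ hides powers of $\ell$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\varepsilon^j)$ for every $j$. We use two sets of standard facts.

**(F1)** By the Azuma–Hoeffding inequality, all partial sums of $n$ bounded independent centered variables are at most $\ell\sqrt n$ in size, w.o.p. Next, suppose a process starts at or below $y$, has steps of size at most $D$, and has conditional mean step at most $-m$ when above $y$. Then it exceeds $y+D+z$ within $N$ steps with probability at most $N^2e^{-mz/(2D^2)}$. This follows by a union bound over the last time it is at or below $y$ and the time of the exceedance.

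**(F2)** A random walk with bounded steps $\xi$ of negative mean, started and reflected at $0$, increases in law to the supremum $U$ of the free walk. If $\omega>0$ and $\mathbb Ee^{\omega\xi}\le1$, then $\mathbb P(U>z)\le e^{-\omega z}$. If $\mathbb Ee^{\omega\xi}=1$ and $\xi\le C$, then $\mathbb P(U>z)\ge e^{-\omega(z+C)}$. Also, $\mathbb EU\le\mathbb E\xi^2/(2|\mathbb E\xi|)$. These are the Lundberg and Kingman bounds [20].

### A. The Offline Optimum at a Fixed Energy Price

For now, let $(A_t)_{t\in\mathbb Z}$ be bounded, stationary and ergodic. Let $\rho$ be the inverse of $c'$, extended by $0$ below $c'(0)$. Fix a price $\theta>0$. We treat two normalizations together:

- $y_0=0$, with cost $\tilde c(s)=c(s)$;
- $y_0=\gamma$, with cost $\tilde c(s)=g(s-\lambda)$.

For $\mu\in\mathbb R$, the falling profile of [1, eq. (12)] becomes
$$s_i^\mu=\rho\big(y_0+(\mu-i)/\theta\big).$$
With the convention $\sum_{j<i\le t}=-\sum_{t<i\le j}$ for $j>t$, define
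$$F(j,\mu)=\sum_{j<i\le\lfloor\mu\rfloor}(A_i-s_i^\mu),\qquad M(\mu)=\max_{j\in\mathbb Z}F(j,\mu),\qquad V(\theta)=\int_0^1\mathbb EM(\mu)\,d\mu .$$
Almost surely $F(j,\mu)\to-\infty$ as $|j|\to\infty$, so there is a largest maximizer $J(\mu)$.

For any schedule, put $D_i(\mu)=(s_i-s_i^\mu)^+$ if $i\le\mu$, and $D_i(\mu)=(s_i^\mu-s_i)^+$ if $i>\mu$. A schedule is *stationary* if it is a shift-equivariant function of $(A_t)$.

**Lemma 1** *Every schedule with nonnegative backlog satisfies*
$$F(j,\mu)\le Q_{\lfloor\mu\rfloor}+\sum_iD_i(\mu),\qquad \int_{\mathbb R}D_i(\mu)\,d\mu=\theta\,\tilde c(s_i), \tag{3}$$
*where the sum needs only the slots appearing in $F(j,\mu)$. The minimum of $\mathbb E[Q_t+\theta\tilde c(s_t)]$ over stationary schedules is $V(\theta)$. It is attained by $s_t=s_t^{\mu_t}$, where $\mu_t=\min\{\mu:J(\mu)\ge t\}$. This schedule has $Q_t\le M(t)$ and $s_t\le\sup_i A_i$.*

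**Proof:** We have $F(j,\mu)=Q_{\lfloor\mu\rfloor}-Q_j+\sum_{j<i\le\lfloor\mu\rfloor}(s_i-s_i^\mu)$, which gives the inequality. By Fubini's theorem,
$$\int D_i(\mu)\,d\mu=\theta\int_{\rho(y_0)}^{s_i}(c'(s)-y_0)\,ds=\theta\tilde c(s_i).$$
Maximize over $j$, take expectations and integrate over $\mu\in[0,1)$. By stationarity, $V(\theta)\le\mathbb E[Q_t+\theta\tilde c(s_t)]$.

For $j'>j$, the difference $F(j',\mu)-F(j,\mu)$ is continuous and nondecreasing in $\mu$. Hence $J$ is nondecreasing and right-continuous, and $J(\mu-)$ is also a maximizer at $\mu$. By stationarity, $J(\mu)\to\pm\infty$ as $\mu\to\pm\infty$. The intervals $(J(\mu-),J(\mu)]$ therefore partition $\mathbb Z$.

On such an interval, $\mu_t=\mu$, and we set $Q_t=M(\mu)-F(t,\mu)\ge0$. This obeys the queue recursion and vanishes at both endpoints. The rates do not increase along the interval, and the first rate is at most the first arrival. So $s_t\le\sup_i A_i$.

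For every $\mu$, we now have $Q_{J(\mu)}=0$, with $s_i\le s_i^\mu$ for $i\le J(\mu)$ and $s_i\ge s_i^\mu$ for $i>J(\mu)$. Consequently
$$M(\mu)=Q_{\lfloor\mu\rfloor}+\sum_{i\in\mathbb Z}D_i(\mu),$$
which gives both optimality and $Q_t\le M(t)$. ■

**Theorem 2** *Let $(A_t,E_t)$ be bounded, stationary and ergodic, with $P=\mathbb EE_t>c(\lambda)$, and let $b=d=\infty$. The smallest almost sure long-run average backlog is*
$$\sup_{\theta>0}\Big\{\int_0^1\mathbb E\max_{k\ge0}\sum_{i=0}^{k-1}\Big[A_{-i}-\rho\Big(\frac{i+\mu}{\theta}\Big)\Big]d\mu-\theta P\Big\}. \tag{4}$$

**Proof:** Take $y_0=0$. Then $F(j,\mu)\le0$ for $j>\mu$, so the integral in (4) is $V(\theta)$.

For the lower bound, maximize (3) over $\lfloor\mu\rfloor-m\le j\le\lfloor\mu\rfloor$ and integrate over $m\le\mu<T+1$. Use $\sum_{t\le T}c(s_t)\le\sum_{t\le T}E_t$ and the ergodic theorem, and then let $m\to\infty$.

For the upper bound, let $G(P)$ be the infimum of the mean backlog over stationary schedules with bounded rates and mean power at most $P$. This function is convex and nonincreasing. Moving averages of the arrivals show that it is finite on $(c(\lambda),\infty)$, so it is continuous there. Let $-\theta$ be a subgradient at $P$. If $\theta>0$, Lemma 1 gives $G(P)=V(\theta)-\theta P$. If $\theta=0$, then $G(P)=\min G=0$. In both cases, $G(P)$ is at most (4).

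Choose such a schedule with mean power below $P$ and mean backlog close to $G(P)$, simulating the arrivals before slot 1 from their conditional law. For small $\delta>0$, we still have $\mathbb Ec(s_t+\delta)<P$. Almost surely, for all large $t$, both $\sum_{i=1}^tc(s_i+\delta)\le\sum_{i=1}^tE_i$ and the schedule's backlog is at most $\sum_{i=1}^tA_i$. Stay silent until these hold permanently. Then follow the schedule, adding up to $\delta$ to its rate until the extra backlog is cleared. This policy is feasible and has the same long-run average. ■

From now on, the arrivals are i.i.d., $y_0=\gamma$, and $r=(\kappa\sigma^4\theta)^{1/3}$.

**Lemma 2** *As $\theta\to\infty$, $V(\theta)\sim\Gamma_{\rm off}\,r$. The schedule of Lemma 1 has $\mathbb EQ_t\sim\frac23V(\theta)$ and $\theta\,\mathbb Eg(u_t)\sim\frac13V(\theta)$. For large $\theta$ and all $K\ge1$,*
$$\mathbb P\big(|J(\mu)-\mu|>K\theta^{2/3}\big)+\mathbb P\big(M(\mu)>K\theta^{1/3}\big)\le Ce^{-c_0K}. \tag{5}$$

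**Proof:** At lag $k=|j-\lfloor\mu\rfloor|$, $F(j,\mu)$ is a sum of $k$ bounded independent centered terms, minus the penalty $\sum|s_i^\mu-\lambda|$. For $k\ge2$, the penalty is at least $c_0\min(k^2/\theta,k)$. So for $k\ge\theta^{2/3}$, the probability that $F\ge0$ at some lag in $[k,2k]$ is at most $2e^{-c_0k/\theta^{2/3}}$. A dyadic sum bounds the first term of (5). The maximal Hoeffding inequality on the remaining lags bounds the second.

Since $\rho'(\gamma)=1/(2\kappa)$, the penalty at lag $t\theta^{2/3}$ is $\theta^{1/3}(t^2/(4\kappa)+o(1))$, uniformly for bounded $t$. Donsker's theorem and (5) give, uniformly in $\mu$,
$$\theta^{-1/3}\,\mathbb EM(\mu)\to\mathbb E\max_t\{\sigma W(t)-t^2/(4\kappa)\}=\Gamma_{\rm off}(\kappa\sigma^4)^{1/3},$$
where the equality is Brownian scaling.

Finally, Lemma 1 gives $V(z\theta)\le V(\theta)+(z-1)\theta\,\mathbb Eg(u_t)$ for every $z>0$. Divide by $V(\theta)$, let $\theta\to\infty$, and then let $z\to1$ from each side. This gives $\theta\,\mathbb Eg(u_t)/V(\theta)\to1/3$. ■

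### B. The Cost of One Block

Let $\bullet={\rm on}$ in case (a) of Theorem 1, and $\bullet={\rm off}$ in cases (b) and (c). Divide time into blocks of $n=\lceil\varepsilon^{-1-2\alpha}\rceil$ slots. We take $\alpha=\frac12-\frac\eta4$ for lower bounds and $\alpha=\frac\eta3$ for constructions.

For a block with slots $1,\dots,n$, let $\bar Q=\frac1n\sum Q_t$. Let $p=\frac1{n\varepsilon}\sum g(u_t)$ be the fraction of the surplus spent on varying the rate. Write the price as $\theta=\varphi Q_\bullet/\varepsilon$. Then
$$\frac1{nQ_\bullet}\sum_{t=1}^n\big(Q_t+\theta g(u_t)\big)=\frac{\bar Q}{Q_\bullet}+\varphi p,\qquad \frac{\Gamma_\bullet r}{Q_\bullet}=H(\varphi):=\frac32(2\varphi)^{1/3}.$$

Lemmas 3 and 4 hold uniformly for $\ell^{-3}\le\varphi\le\ell^3$. In this range, $c_0/\ell\le r\sqrt\varepsilon\le C\ell$, and so $r^2=o(n)$.

In cases (a) and (b), let $\mathcal F$ be generated by the policy's randomness and all arrivals up to slot $d$ of the block. In case (c), let $\mathcal F$ be trivial.

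**Lemma 3** *Let $\alpha=\frac12-\frac\eta4$ and $\delta\in(0,1)$. Uniformly over policies and blocks, $\bar Q/Q_\bullet+\varphi p\ge(1-\delta)H(\varphi)$ with conditional probability $1-o(1)$ given $\mathcal F$.*

**Proof:** *Cases (b) and (c).* Let $m=\lceil K\theta^{2/3}\rceil=o(n)$, and
$$M'(\mu)=\min\Big\{K\theta^{1/3},\ \max_{|j-\lfloor\mu\rfloor|\le m}F(j,\mu)\Big\}\ge0 .$$
By (3), every schedule satisfies $\sum(Q_t+\theta g(u_t))\ge\int_{\delta n/2}^{n-m}M'(\mu)\,d\mu$. The integral is independent of $\mathcal F$, because $d=o(n)$ in case (b). By Lemma 2 and its proof, $\mathbb EM'(\mu)\ge(1-\delta/4)\Gamma_{\rm off}r$ for a large fixed $K$. Values of $M'$ more than $2m+1$ apart are independent, so Chebyshev's inequality gives the claim.

*Case (a).* Fix $0<\Gamma<\Gamma_{\rm on}$ and $0<\delta_1<\Gamma_{\rm on}-\Gamma$. The function $\psi_0(x)=-{\rm Ai}'(x-\Gamma)/{\rm Ai}(x-\Gamma)$ is smooth on $[-\delta_1,\infty)$. It satisfies $x+\psi_0'-\psi_0^2=\Gamma$, and $\psi_0\sim\sqrt x$ at infinity.

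Let $\psi=\chi\psi_0$, where the smooth cutoff $\chi$ falls from 1 to 0 on $[K,2K]$ with $|\chi'|\le2/K$. For large $K$ and all $x\ge-\delta_1$,
$$x+\psi'-\psi^2\ge\chi\Gamma+(1-\chi)x-C/\sqrt K\ge\Gamma-\delta_1. \tag{6}$$
Extend $\psi$ to a smooth compactly supported function on $\mathbb R$, and put $h(z)=\frac{2r^3}{\sigma^2}\int_0^{z/r}\psi$. Then $h^{(j)}=O(r^{3-j})$ for $0\le j\le3$.

Let $z_t=Q_t+\sum_{t<i\le t+d}a_i$, so that $z_t=z_{t-1}+a_{t+d}-u_t$. With $x=z_{t-1}/r$, we claim that
$$\theta g(u_t)+h(z_t)-h(z_{t-1})\ge r\big(\psi'(x)-\psi(x)^2\big)+\nu_t-o(r), \tag{7}$$
where $\nu_t=h'(z_{t-1})a_{t+d}+\frac12h''(z_{t-1})(a_{t+d}^2-\sigma^2)$.

If $|u_t|\le r^{-1/3}$, this follows from Taylor's formula and
$$\theta g(u_t)-h'u_t\ge-(1+o(1))\frac{h'^2}{4\kappa\theta}=-(1+o(1))\,r\psi^2 .$$
Otherwise, convexity gives $\theta g(u_t)\ge c_0r^{8/3}|u_t|$. This dominates all other terms of (7), which are $O(r^2(1+|u_t|))$.

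Now sum (7) over $d+2\le t\le n$. The $\nu_t$ are martingale differences of size $O(r^2)$, so their sum is $o(nr)$ with conditional probability $1-o(1)$. The terms in $h$ telescope to $O(r^3)=o(nr)$. The differences $z_{t-1}-Q_{t-1}$ are independent of $\mathcal F$, and w.o.p. they are all at most $\ell\sqrt d=o(r)$ in size. On that event, $x\ge-\delta_1$ and $Q_{t-1}\ge rx-o(r)$. By (6), the block cost is at least $(\Gamma-\delta_1-o(1))nr$. Take $\Gamma$ close to $\Gamma_{\rm on}$. ■

For fixed $K$, put $\hat Q=\min(\bar Q/Q_\bullet,K)$, $\hat p=\min(p,\ell^4)$ and $H_K=\min(H,K)$. Then
$$\mathbb E[\hat Q+\varphi\hat p\mid\mathcal F]\ge H_K(\varphi)-o(1)\qquad\text{uniformly in }\varphi\ge0. \tag{8}$$
For $\varphi\in[\ell^{-3},\ell^3]$, this follows from Lemma 3, because $\hat Q+\varphi\hat p\ge K$ whenever a truncation is active. Smaller $\varphi$ have $H(\varphi)=o(1)$, and larger $\varphi$ follow by monotonicity.

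The constructions use *plans*. A plan is a random sequence $q_0,\dots,q_n,u_1,\dots,u_n$ with
$$0\le q_t\le q_{\max}:=\ell^6\varepsilon^{-1/2},\qquad |u_t|\le\ell^6\varepsilon^{1/2}.$$
It obeys $q_t=q_{t-1}+a_t-u_t$ until it *fails*, if it ever does. From then on, $q_t=u_t=0$. A plan chooses its own $q_0$ and ignores the battery. We define $\bar q$ and $p$ as above, so $p=\tilde O(1)$ always.

**Lemma 4** *For each $\bullet$, there is a plan that w.o.p. does not fail and has*
$$\mathbb E[\bar q/Q_\bullet+\varphi p]\le(1+o(1))H(\varphi).$$
*For $\bullet={\rm on}$, the plan is causal. For $\bullet={\rm off}$, it uses only the block's arrivals and independent randomness, and it has $\mathbb E\bar q\le(1+o(1))(2\varphi)^{1/3}Q_{\rm off}$ and $\mathbb Ep\le(1+o(1))(2\varphi)^{-2/3}$.*

**Proof:** *Offline.* Extend the block's arrivals on both sides by simulated ones, and follow the schedule of Lemma 1. Declare failure if a bound would be violated. Apply (5) with $K=\ell^2$ at all integers in $[-n,2n]$. Then w.o.p., for all $t$ in the block, $q_t\le\ell^2\theta^{1/3}$ and $|\mu_t-t|\le\ell^2\theta^{2/3}+2$. The latter gives $|u_t|=O(\ell^2\theta^{-1/3})$. So the plan does not fail w.o.p., and Lemma 2 gives the means.

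*Online.* Take $\Gamma=\Gamma_{\rm on}$ in $\psi_0$. Now $\psi_0\sim-1/x$ as $x\downarrow0$, and $\psi_0$ has a single zero $x_0>0$. Let $\psi(x)=\psi_0(\max(x,\ell^{-4}))$, and define $h$ from $\psi$ as before. Then $h$ is minimal at $rx_0$, and
$$\psi'\le\psi^2-x^++\Gamma_{\rm on}\quad\text{almost everywhere}. \tag{9}$$
Set
$$z_0=rx_0,\qquad u_t=\frac{\sigma^2}{r}\psi\Big(\frac{z_{t-1}}r\Big),\qquad z_t=z_{t-1}+a_t-u_t,\qquad q_t=z_t+\frac r{\ell^2}.$$
Declare failure when $z_t$ leaves $[-r/\ell^2,\ell^4r]$. Until then $|\psi|=O(\ell^4)$, so the bounds of a plan hold. The drift of $z_t$ is at least $c_0\ell^4/r$ below $0$, and at most $-c_0/r$ above $2x_0r$. By (F1), the plan does not fail w.o.p.

On $x\le2\ell^4$, the right side of (9) has Lipschitz constant $\tilde O(1)$. We may therefore use it to bound $h''$ over a whole step, with error $o(r)$. Also, $\theta g(u_t)=r\psi^2+o(r)$ and $h'(z_{t-1})u_t=2r\psi^2$. Taylor's formula gives, before failure,
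$$z_{t-1}^++\theta g(u_t)+\mathbb E[h(z_t)-h(z_{t-1})\mid z_{t-1}]\le(\Gamma_{\rm on}+o(1))\,r .$$
Sum up to failure or the end of the block, and use $h\ge h(z_0)$ and $q_t\le z_{t-1}^++o(r)$. ■

### C. The Price as a Function of the Workload

For $b<\infty$, define the *workload* $Z_t=\gamma Q_t+b-B_t\ge0$. From (1),
$$Z_t\ge Z_{t-1}+X_t-\varepsilon+g(u_t),\qquad \gamma Q_t\ge Z_t-b. \tag{10}$$
We measure workload in units of $v^2/(2\varepsilon)$, and put
$$L=\frac{2\varepsilon b}{v^2},\qquad \Lambda=\frac{v^2}{2\gamma\varepsilon Q_\bullet},\qquad w=\frac{Q_{\rm bat}}{Q_\bullet}=\Lambda e^{-L},\qquad \tau=\frac{2n\varepsilon^2}{v^2}.$$
Here $\Lambda$ is of order $\varepsilon^{-1/2}$. A scaled workload $y$ forces a backlog of at least $\Lambda(y-L)^+Q_\bullet$.

**Lemma 5** *Let $S$ be a sum of $n$ independent copies of $X_t$, clipped at $\pm\ell\sqrt n$. Let $0\le p\le\tilde O(1)$ be random, and let $\varepsilon'=\varepsilon(1+O(\varepsilon^{c_0}))$. Put $\Delta=\frac{2\varepsilon}{v^2}(S+n\varepsilon p-n\varepsilon')$. Suppose that $x\ge1$, $f'=\varphi$, $\varphi(y)\ge0$, and*
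$$|\varphi'(y)|\le C(x+\varphi(y)),\qquad |\varphi'(y+z)-\varphi'(y)|\le C(x+\varphi(y))|z|^{1/3}\quad(|z|\le c_0). \tag{11}$$
*Then*
$$\mathbb Ef(y+\Delta)-f(y)=\tau\big[\varphi'(y)+(\mathbb Ep-1)\varphi(y)+O\big(\varepsilon^{c_0}(x+\varphi(y))\big)\big].$$

**Proof:** We have $\tau=O(\varepsilon^{1-2\alpha})$ and $|\Delta|=\tilde O(\sqrt\tau)$. The clipping is inactive w.o.p., so $\mathbb E\Delta=\tau(\mathbb Ep-1+O(\varepsilon^{c_0}))$ and $\mathbb E\Delta^2=2\tau+\tilde O(\tau^{3/2})$. The second-order Taylor remainder is $(x+\varphi(y))\,\tilde O(\tau^{7/6})$. ■

A block at price $\varphi$ costs $H(\varphi)$. Lemma 5 therefore points to the equation
$$\varphi'=\varphi-H(\varphi)+x,\qquad\varphi(0)=0, \tag{12}$$
in which $xQ_\bullet$ plays the role of the average backlog.

**Lemma 6** *For $x>1$, equation (12) has an increasing solution $\varphi_x$ on $[0,\infty)$, and $e^{-y}\varphi_x'(y)$ decreases to $\Psi(x)$. If $H$ is replaced by $H_K$, the solution $\varphi_{x,K}$ has $e^{-y}\varphi_{x,K}'(y)=\Psi_K(x)$ for all large $y$, where $\Psi_K(x)\downarrow\Psi(x)$ as $K\to\infty$. Both solutions satisfy (11) on $[0,\infty)$, with absolute constants.*

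**Proof:** Since $\varphi-H(\varphi)\ge-1$, we can separate variables, and $x-1\le\varphi'\le x+\varphi$. Differentiating (12) gives $\varphi''=(1-H'(\varphi))\varphi'$. Hence
$$e^{-y}\varphi'(y)=x\exp\Big(-\int_0^{\varphi(y)}\frac{H'(z)\,dz}{z-H(z)+x}\Big).$$
The substitution $z=s^3/2$ turns the limit into (2). With $H_K$, the integral stops where $H=K$. Finally, (11) follows from $\varphi'\le x+\varphi$ and $|H(z)-H(z')|\le2|z-z'|^{1/3}$. ■

### D. Lower Bounds

Fix a policy with finite average backlog. Then $\mathbb EQ_{Nn}$ is bounded along some sequence $N\to\infty$, and we take averages over blocks along this sequence.

For $b<\infty$ and $0\le d'\le n$, let
$$Y_k=\frac{2\varepsilon}{v^2}\Big(Z_{kn}+\sum_{kn<i\le kn+d'}X_i\Big),\qquad L_+=\frac{2\varepsilon}{v^2}\big(b+3\ell\sqrt n\big)=L+o(1).$$
By (10) and (F1), w.o.p. we have throughout block $k$
$$\gamma Q_t\ge\frac{v^2}{2\varepsilon}Y_{k-1}-b-2\ell\sqrt n-n\varepsilon .$$
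The same bound always holds with $Cn$ in place of $2\ell\sqrt n$. Now $\bar Q_k/Q_\bullet=\hat Q_k+(\bar Q_k/Q_\bullet-K)^+$, and $n\varepsilon+\gamma KQ_\bullet=o(\sqrt n)$. Therefore
$$\mathbb E\bar Q_k/Q_\bullet\ge\mathbb E\hat Q_k+\Lambda\,\mathbb E(Y_{k-1}-L_+)^+-o(1). \tag{13}$$

**Lemma 7** *In all three cases, $Q^*\ge(1-o(1))(Q_\bullet+Q_{\rm bat})$.*

**Proof:** Energy causality gives $\mathbb E\sum_{t\le T}g(u_t)\le\varepsilon T+\gamma\mathbb EQ_T$. So the limiting average of $\mathbb E\hat p_k$ is at most 1. By (8) with $\varphi=1/2$ and $K=2$, the limiting average of $\mathbb E\hat Q_k$ is at least $1-o(1)$. This suffices if $L>\ell$, including $b=\infty$, because then $w=o(1)$.

If $L\le\ell$, use (13) with $d'=0$. By (10), $Z_t$ dominates the reflected walk with steps $X_t-\varepsilon$. The equation $\mathbb Ee^{\omega(X_t-\varepsilon)}=1$ has a root $\omega=2\varepsilon/v^2+O(\varepsilon^2)$. By (F2),
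$$\liminf_k\mathbb E(Y_k-L_+)^+\ge(1-o(1))e^{-L}.$$
This contributes $(1-o(1))w$ to (13). ■

**Lemma 8** *In cases (a) and (b), $Q^*\ge(1-o(1))Q_\bullet\Phi(w)$.*

**Proof:** Passing to subsequences, assume $w\to w_0\in[0,\infty]$. Lemma 7 covers $w_0=0$ and $w_0=\infty$. Otherwise, $L=\ell/2+O(1)$. Fix $x>1$ with $\Psi(x)<w_0$. Then fix $K$ and $\delta\in(0,1)$ with $(1+\delta)e^\delta\Psi_K(x)<w_0$.

Let $\beta=1+\ell^{-3/2}$ and $L_1=\beta L_+=L+o(1)$. Define a continuous function $\phi$ by
$$\phi(y)=\varphi_{x,K}\big((y+\delta)^+\big)\quad(y\le L_1),\qquad \phi'(y)=\phi'(L_1)\big(1-\delta(y-L_1)\big)^+\quad(y>L_1).$$
By Lemma 6, $(1+\delta)\phi'(L_1)\le\Lambda/\beta^2$ for small $\varepsilon$. Hence, for $y>-\delta$,
$$\phi'-\phi+H_K(\phi)\ge x-\beta^{-2}\Lambda(y-L_1)^+ .$$
So $\varphi(y)=\phi(\beta y)$ satisfies, for $y\ge-\delta/2$, both (11) and
$$\varphi'-\beta\varphi+H_K(\varphi)+\Lambda(y-L_+)^+\ge x-o(1). \tag{14}$$
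The function $f(y)=\int_{-\infty}^y\varphi$ is nonnegative and nondecreasing, with Lipschitz constant $O(\Lambda)$.

Take $d'=d$. Then $Y_{k-1}$ is measurable with respect to the $\sigma$-field $\mathcal F$ of block $k$, and $Y_{k-1}\ge-\delta/2$ w.o.p. By (10),
$$Y_k\ge Y_{k-1}+\frac{2\varepsilon}{v^2}\Big(\sum_{(k-1)n+d<i\le kn+d}X_i+n\varepsilon\hat p_k-n\varepsilon\Big),$$
and the sum is independent of $\mathcal F$. Clipping this sum, and ignoring the event $Y_{k-1}<-\delta/2$, changes the following estimate by only $o(\tau)$.

Apply Lemma 5 conditionally on $\mathcal F$, then (8) at the price $\varphi(Y_{k-1})$, and then (14) and (13). The spare term $(\beta-1)\varphi$ absorbs the error $O(\varepsilon^{c_0}\varphi)$. We obtain
$$\mathbb Ef(Y_k)-\mathbb Ef(Y_{k-1})\ge\tau\big(x-o(1)-\mathbb E\bar Q_k/Q_\bullet\big).$$
Along our sequence, $\mathbb Ef(Y_N)$ is bounded. Averaging over $k$ gives $Q^*\ge(x-o(1))Q_\bullet$. Let $x\uparrow\Phi(w_0)$. ■

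### E. Asymptotically Optimal Policies

A larger battery never hurts, and $L=\ell$ already gives $w=o(1)$. We may therefore assume $L\le\ell$. Put
$$\alpha=\eta/3,\qquad \varepsilon'=\varepsilon(1-\varepsilon^{\alpha/2}),\qquad b'=b-\varepsilon^{-1/2-\eta}\ge0,\qquad N=\lceil\varepsilon^{-7}\rceil,$$
and $L_-=2\varepsilon b'/v^2=L-o(1)$. Given plans for $N$ consecutive blocks, define a virtual workload by
$$\zeta_{-1}=\zeta_0=0,\qquad \zeta_k=(\zeta_{k-1}+S_k+n\varepsilon p_k-n\varepsilon')^+,$$
where $S_k$ is the clipped sum of the $X_t$ in block $k$. The next lemma turns plans into a policy that satisfies (1) on every sample path.

**Lemma 9** *Suppose the $N$ plans are produced with lookahead $d$ from the arrivals in these blocks and independent randomness. Suppose that w.o.p. no plan fails and $\zeta_N\le\varepsilon^{-2}$. Then*
$$Q^*\le\frac1N\sum_{k=1}^N\mathbb E\Big[\bar q_k+\frac{(\zeta_{k-1}-b')^+}{\gamma}\Big]+o(\varepsilon^{-1/2}).$$

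**Proof:** *The policy.* Operate in frames, each consisting of $\lceil\varepsilon^{-2}\rceil$ silent slots followed by $N$ blocks. Abandon a frame, and stay silent until it ends, as soon as one of the following occurs:

- the silent period ends having brought less than $b$ energy or less than $q_{\max}$ data;
- a plan fails;
- a partial sum of the $X_t$ in the current block exceeds $\ell\sqrt n$ in size.

Call a frame *good* if it is not abandoned and $\zeta_N\le\varepsilon^{-2}$. Frames are good independently of each other, and w.o.p.

During the blocks, we maintain $Q_t=q_t+e_t+R_t+O_t$, with four nonnegative parts. At the end of the silent period, the battery is full, $q=R=0$, $e=q_{\max}$, and $O$ holds the remaining data. The parts then evolve as follows.

- The part $q$ follows the current plan. At the start of a block it is reset to that plan's $q_0$, and $e$ absorbs the difference, so $0\le e\le2q_{\max}$.
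- The part $e$ falls linearly to $0$ in the first $m=\lceil\varepsilon^{-1-\alpha}\rceil$ slots of each block. It rises linearly to $q_{\max}$ in the last $m$ slots.
- In block $k$, the part $R$ moves linearly from $(\zeta_{k-2}-b')^+/\gamma$ to $(\zeta_{k-1}-b')^+/\gamma$.
- The part $O$ decreases by $\min(O,\varepsilon^2)$ in each slot.

The resulting rate is $s_t=\lambda+u_t+u_t'>0$, where $u_t$ comes from the plan and $|u_t'|=\tilde O(\varepsilon^{1/2+\alpha})$.

*Feasibility.* Data causality holds by construction. Let $I_t=q_t+e_t+R_t$. Since $g(u_t+u_t')\le g(u_t)+\tilde O(\varepsilon^{1+\alpha})$,
$$c(s_t)-E_t+\gamma(I_t-I_{t-1})\le X_t+g(u_t)-\varepsilon'. \tag{15}$$
For $t$ in block $k$, let $\hat\zeta_t$ be $\zeta_{k-1}$ plus the sum of the right sides of (15) so far in that block. Before abandonment, some deterministic $h_0=\tilde O(\sqrt n)$ bounds $|\hat\zeta_t-\zeta_{k-1}|$, $|\zeta_{k-1}-\zeta_{k-2}|$ and $3\gamma q_{\max}$. It follows that
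$$|\gamma R_t-(\hat\zeta_t-b')^+|\le2h_0,\qquad \gamma I_t\le\hat\zeta_t+4h_0. \tag{16}$$

Run the recursion for $B_t$ without imposing $B_t\ge0$. We claim that
$$b-B_t+\gamma I_t\le\hat\zeta_t+4h_0 .$$
When the battery is full, this is (16). Otherwise, it follows from the previous slot by (15). At the end of block $k$, replacing $\hat\zeta$ by $\zeta_k$ only increases the right side. This proves the claim. With (16), it gives $b-B_t\le b'+6h_0\le b$, so energy causality holds.

*Backlog.* The parts $q$ and $R$ contribute at most the stated sum. The part $e$ contributes $O(q_{\max}m/n)=o(\varepsilon^{-1/2})$.

Let $\Theta_j$ be the excess of the backlog over $C_1\varepsilon^{-2}$ at the start of frame $j$, for a large constant $C_1$. A good frame gives $\Theta_{j+1}\le(\Theta_j-1)^+$, and every frame gives $\Theta_{j+1}\le\Theta_j+CnN$. By (F2), $\mathbb E\Theta_j=O(1)$.

In a good frame, $O_t$ and the backlog in the silent period are at most $\Theta_j+C\varepsilon^{-2}$. Moreover, $O_t\le\Theta_j$ after $C\varepsilon^{-4}$ slots. In any other frame, the backlog is at most $\Theta_j+CnN$. All these terms add $O(1)$ to the average. ■

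**Lemma 10** *In all three cases, $Q^*\le(1+o(1))Q_\bullet\Phi(w)$.*

**Proof:** Let $x=\Phi(w)$, $\beta=1-\ell^{-3/2}$ and $L_1=\beta L_-$. Let $\phi$ equal $\varphi_x$ on $[0,L_1]$, and continue it along its tangent. By Lemma 6,
$$x+\phi(L_1)\ge\phi'(L_1)\ge we^{L_1}=(1-o(1))\Lambda\to\infty .$$
It follows that $H(\phi(L_1)+z)-H(\phi(L_1))=o(x+z)$, uniformly in $z\ge0$. Indeed, the difference is at most $H'(\phi(L_1))z$, which suffices if $\phi(L_1)\ge x$. It is also at most $H(x+z)$, which suffices otherwise. Therefore, for all $y\ge0$,
$$\phi'-\phi+H(\phi)\le(1+o(1))x-(1-o(1))\Lambda(y-L_1)^+ .$$
Fix $\delta>0$ and put $\varphi(y)=(1+\delta)\phi(\beta y)$. Since $H$ is homogeneous of degree $1/3$,
$$\varphi'-\beta\varphi+(1+\delta)^{1/2}H(\varphi)+\Lambda(y-L_-)^+\le(1+\delta+o(1))x. \tag{17}$$

Now let $Y_k=2\varepsilon\zeta_k/v^2$. In block $k$, use the plan of Lemma 4 at the price $\varphi=\varphi(Y_{k-1})$, clipped to $[\ell^{-3},\ell^3]$. This needs no lookahead in case (a), and lookahead $n\le\varepsilon^{-1-\eta}$ otherwise. Allowing for the clipping, we have, conditionally on the earlier blocks,
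$$\mathbb E[\bar q_k/Q_\bullet+\varphi p_k]\le(1+o(1))H(\varphi)+C\varphi/\ell^2+C/\ell. \tag{18}$$

Let $f(y)=\int_0^{|y|}\varphi$. Then $f(y^+)\le f(y)$, and $f'$ satisfies (11) at every $y\ge0$. Combine Lemma 5, (18) and (17). The spare term $(1-\beta)\varphi$ absorbs all errors proportional to $\varphi$, and we obtain
$$\mathbb Ef(Y_k)-\mathbb Ef(Y_{k-1})\le\tau\Big((1+2\delta)x-\frac1{Q_\bullet}\mathbb E\Big[\bar q_k+\frac{(\zeta_{k-1}-b')^+}\gamma\Big]\Big).$$
Since $f\ge0=f(Y_0)$, the average in Lemma 9 is at most $(1+2\delta)xQ_\bullet$.

It remains to check the condition on $\zeta_N$. When $Y_{k-1}>L_-+1$, the price is clipped at $\ell^3$, so the conditional mean of $p_k$ is $O(\ell^{-2})$. The mean step of $\zeta$ is then at most $-n\varepsilon/2$. All steps are at most $2\ell\sqrt n$ in size. By (F1), $\zeta_N\le\varepsilon^{-2}$ w.o.p. Apply Lemma 9 and let $\delta\to0$. ■

With a long lookahead, the transmitter needs to economize only when a shortage is actually coming.

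**Lemma 11** *In case (c), $Q^*\le(1+o(1))(Q_{\rm off}+Q_{\rm bat})$.*

**Proof:** If $L<\ell/3$, then $w\to\infty$ and Lemma 10 suffices. So let $\ell/3\le L\le\ell$, and fix $\delta>0$.

For each block, prepare two offline plans: a *normal* one at price $(1+\delta)/2$, and a *thrifty* one at price $\ell^3$. Let $\zeta^{\rm lo}$ and $\zeta^{\rm hi}$ be the reflected walks with the i.i.d. steps
$$\xi_k^{\rm lo}=S_k+n\varepsilon p_k^{\rm thrifty}-n\varepsilon',\qquad \xi_k^{\rm hi}=\xi_k^{\rm lo}+n\varepsilon p_k^{\rm normal}.$$
By Lemma 4, $\mathbb E\xi^{\rm lo}\le-(1-O(\ell^{-2}))n\varepsilon$ and $\mathbb E\xi^{\rm hi}\le-c_0n\varepsilon$. Both steps have size at most $2\ell\sqrt n$ and second moment $(1+O(\varepsilon^{c_0}))nv^2$. Expanding the exponential shows that the upper bound in (F2) applies with
$$\omega^{\rm lo}=(1-\ell^{-3/2})\,2\varepsilon/v^2,\qquad \omega^{\rm hi}=c_0\varepsilon .$$

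The zeros of $\zeta^{\rm hi}$ split the $N$ blocks into runs, the last of which ends at block $N$. Call a run *high* if $\zeta^{\rm hi}$ exceeds $b'$ in it. Use thrifty plans in high runs and normal plans in the others. If a run is longer than $\varepsilon^{-2-\eta}$ slots, declare its plans failed instead. These decisions can be made at the start of the run with lookahead $d$. By Hoeffding's inequality, such a long run exists with probability at most $Ne^{-c_0\varepsilon^{-\eta}/\ell^2}$.

We have $\zeta\le\zeta^{\rm hi}$, so $\zeta_N\le\varepsilon^{-2}$ w.o.p. by (F2). All three walks vanish at the start of each run. Hence $\zeta\le\zeta^{\rm lo}$ in high runs, and $\zeta\le b'$ in the others. By (F2),
$$\mathbb E(\zeta_k-b')^+\le e^{-\omega^{\rm lo}b'}/\omega^{\rm lo}=(1+o(1))\gamma Q_{\rm bat}.$$

If block $k$ lies in a high run, then one of three events occurs:

- the forward sums $\xi_k^{\rm hi}+\xi_{k+1}^{\rm hi}+\cdots$ exceed $b'/2$;
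- the backward sums $\xi_{k-1}^{\rm hi}+\xi_{k-2}^{\rm hi}+\cdots$ exceed $b'/2$;
- the backward sums fall below $-b'/2$ and later become nonnegative.

By (F2) and the strong Markov property, each event has probability at most $e^{-\omega^{\rm hi}b'/2}=O(\varepsilon^{c_0})$. Thus
$$\mathbb E\bar q_k\le(1+\delta+o(1))Q_{\rm off}+O(\varepsilon^{c_0}q_{\max}).$$
Apply Lemma 9 and let $\delta\to0$. ■

**Proof of Theorem 1:** Lemmas 8 and 10 give (a) and (b). Lemmas 7 and 11 give (c). ■

## IV. NUMERICAL RESULTS

The numbers in this section evaluate the limiting formulas of Theorem 1; they are not simulations. The two smoothing costs are
$$Q_{\rm off}\approx0.5412\,\sigma^2\sqrt{\kappa/\varepsilon},\qquad Q_{\rm on}\approx1.3761\,\sigma^2\sqrt{\kappa/\varepsilon}.$$
Their ratio is $R_0=(\Gamma_{\rm on}/\Gamma_{\rm off})^{3/2}\approx2.5425$. With an unlimited battery, an online transmitter thus needs $R_0^2\approx6.46$ times the energy surplus, or 8.1 dB more surplus, to match the offline delay.

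Theorem 1 also sizes the battery. For fixed $x>1$, the optimal online backlog is $(x+o(1))Q_{\rm on}$ when
$$b=\frac{v^2}{2\varepsilon}\log\frac{v^2}{2\gamma\varepsilon Q_{\rm on}\Psi(x)}=\frac{v^2}{4\varepsilon}\log\frac1\varepsilon+O\Big(\frac1\varepsilon\Big).$$
The transition therefore takes place in a window of width $O(1/\varepsilon)$.

With $w=Q_{\rm bat}/Q_{\rm on}$, the ratio of online to offline delay is asymptotic to $R_0\Phi(w)/(1+R_0w)$. Evaluating (2) by partial fractions gives the following values, with the battery shrinking from left to right.

| $w$ | 0 | 0.0016 | 0.021 | 0.084 | 1.20 | 4.83 | 46.6 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\Phi(w)$ | 1 | 1.23 | 1.48 | 1.80 | 4.06 | 9.00 | 55.0 | $\infty$ |
| online/offline | 2.54 | 3.12 | 3.57 | 3.77 | 2.56 | 1.72 | 1.17 | 1 |

The ratio is not monotone in the battery size. Numerically, it peaks near 3.77 inside the transition window, where an online transmitter must economize against shortages that usually do not come.

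## V. CONCLUSIONS

For bounded i.i.d. arrivals, we found the first-order minimum delay of a non-fading energy harvesting link near capacity, as a function of its battery size and its lookahead. The arrival laws and the power function enter only through $\lambda$, $\sigma^2$, $v^2$, $\gamma$ and $\kappa$. A transmitter with lookahead $\varepsilon^{-1-\eta}$ can use the falling profiles of [1] and obtain the offline smoothing cost. With lookahead at most $\varepsilon^{-2+\eta}$, it is asymptotically optimal to price energy by the workload, following (12). With lookahead at least $\varepsilon^{-2-\eta}$, the smoothing and shortage costs simply add. We have not treated the transitions at lookaheads near $\varepsilon^{-1}$ and $\varepsilon^{-2}$, batteries of size about $\varepsilon^{-1/2}$ or less, or fading.
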